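\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vg}{\bm{\mathsf{g}}}
\newcommand{\vd}{\bm{\mathsf{d}}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}

\begin{document}
\title{A short proof of the regret bound for conjugate-gradient-based Adam, with two necessary corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret bound of Kobayashi and Iiduka for conjugate-gradient-based Adam, with smaller constants in its three main terms and without the condition $\beta_1<\sqrt{\beta_2}$.
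The bound is proved in a corrected form, since two examples show that it is false as printed: its last term lacks a dimension factor, and the stabilizing constant $\epsilon$ causes an error for which it has no term.
\end{abstract}

\section{Introduction}\label{sec:intro}
Adaptive gradient methods such as AdaGrad \cite{duchi} and Adam \cite{adam} are standard tools for training neural networks. On convex problems, they are usually judged by their regret \cite{zinkevich}.
Reddi, Kale, and Kumar \cite{reddi} showed that the regret of Adam can grow linearly and introduced AMSGrad as a remedy.
Phuong and Phong \cite{phuong} found that the original analysis of AMSGrad mishandles a telescoping sum when the momentum parameter varies with time, and repaired it for two schedules.
Alacaoglu, Malitsky, Mertikopoulos, and Cevher \cite{alacaoglu} gave the simplest analysis of AMSGrad that we know of, which covers nonincreasing schedules.
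These three analyses share a technical core. The two moving averages are expanded into weighted sums of past gradients, the sums are compared under the condition $\beta_1<\sqrt{\beta_2}$, and the resulting double sum is rearranged.

Kobayashi and Iiduka \cite{coba} fed a nonlinear conjugate gradient (CG) direction into the momentum of AMSGrad and called the result conjugate-gradient-based Adam (CoBA).
Their main theorem \cite[Theorem 3.1]{coba} is a regret bound, and its proof follows \cite{reddi}.
Later work on related CG-type methods \cite{sato,tian} is aimed at stationary points of nonconvex problems. We know of no other proof of the bound for CoBA.

In the present paper, we prove the bound without expanding either moving average (Theorem \ref{thm:main}).
We regard CoBA as a projected gradient method with an inexact direction.
Expanding one square gives a one-step inequality in which the error carries an adjustable weight, and we choose the weight so that the errors telescope.
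Of the second moment, we use only its monotonicity and its latest summand.
The proof needs no geometric series, no relation between $\beta_1$ and $\beta_2$, and no monotonicity of the momentum schedule.

Several ingredients are borrowed.
The error-free one-step inequality is classical \cite{zinkevich,duchi}, and the closing Cauchy--Schwarz step is that of \cite{reddi}.
Telescoping the momentum recursion is the idea of \cite[Lemma 1]{alacaoglu}, where it is applied to inner products.
Viewing momentum as an $\ell_1$ error in the gradient appears, for example, in \cite{caldas}, which observes that the error can be linear in the horizon.
What we add is the adjustable weight, together with a comparison direction that handles the CG term.

We stress that the inequality printed in \cite{coba} is false, so we do not prove it literally.
Under its hypotheses, we prove it with the last term multiplied by $MN$, where $M$ is the CG coefficient and $N$ is the dimension, and with an added term that vanishes for $\epsilon=0$.
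Under the conventions with which the proof in \cite{coba} actually computes, we recover it verbatim (Corollary \ref{cor:main}).

Section \ref{sec:mp} fixes the notation. Section \ref{sec:main} states the algorithm and the bound. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:ccl} concludes. The proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:mp}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb{R}^N$, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_1$- and $\ell_\infty$-norms.
The coordinatewise square of $\bm{a}$ is $\tilde{\bm{a}}$, maxima of vectors are coordinatewise, and $\mathcal{T}:=\{1,\ldots,T\}$.

For a symmetric positive-definite matrix $A$, let $\|\vx\|_A^2:=\langle\vx,A\vx\rangle$, and let $\Pi_{\F,A}(\bm{y})$ be the point of a nonempty, closed convex set $\F$ nearest to $\bm{y}$ in this norm.
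The optimality condition for $\vx^+:=\Pi_{\F,A}(\bm{y})$ is
\begin{equation}\label{eq:vi}
\langle A(\vx^+-\bm{y}),\vx^+-\vx\rangle\le 0\qquad(\vx\in\F).
\end{equation}

\subsection{The optimization problem and the regret}
\begin{problem}\label{prob}
Let $\F\subset\mathbb{R}^N$ be a nonempty, closed convex set with $\|\vx-\bm{y}\|_\infty\le D_\infty$ for all $\vx,\bm{y}\in\F$, and let $f_t$ $(t\in\mathcal{T})$ be differentiable convex functions on $\F$. Find a minimizer $\vx^\star$ of $\sum_{t\in\mathcal{T}}f_t$ over $\F$.
\end{problem}
The regret of a sequence $(\vx_t)\subset\F$ is $R(T):=\sum_{t=1}^T\{f_t(\vx_t)-f_t(\vx^\star)\}$.

\subsection{Conjugate gradient parameters}
A CG method combines the gradient $\vg_t$ with the previous direction $\vd_{t-1}$ by means of a scalar $\gamma_t$.
Our analysis allows arbitrary real $\gamma_t$.
The examples use the Polak--Ribi\`ere--Polyak and Dai--Yuan formulas, two of the five choices in \cite{coba}:
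\[
\gamma_t^{\rm PRP}:=\frac{\langle\vg_t,\vg_t-\vg_{t-1}\rangle}{\|\vg_{t-1}\|^2},\qquad
\gamma_t^{\rm DY}:=\frac{\|\vg_t\|^2}{\langle\vd_{t-1},\vg_t-\vg_{t-1}\rangle}\qquad(t\ge2).
\]
The value of $\gamma_1$ does not affect the iterates, and we take it to be $0$ in the examples.

\section{CoBA and its regret bound}\label{sec:main}
Algorithm \ref{algo} is the algorithm of \cite{coba}, except that we also admit $\epsilon=0$.
As in \cite{coba}, step 9 presupposes that $\hat V_t$ is positive definite.\footnote{This is inessential. If $\hat v_{t,i}=0$, then $\mathsf{g}_{s,i}=\mathsf{d}_{s,i}=m_{s,i}=0$ for all $s\le t$. The proof remains valid with $0/0:=0$ and any nearest point in step 9.}

\begin{algorithm}[ht]
\caption{CoBA \cite{coba}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\vx_1\in\F$, $(\alpha_t)\subset(0,\infty)$, $(\beta_{1t})\subset(0,1)$, $\beta_2\in(0,1)$, $\epsilon\in[0,1)$, $a>1$, $M>0$
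\STATE $\vm_0=\bm{v}_0=\hat{\bm{v}}_0=\vd_0:=\bm{0}$
\FOR{$t=1,\ldots,T$}
\STATE $\vg_t:=\nabla f_t(\vx_t)$
\STATE $\vd_t:=\vg_t-Mt^{-a}\gamma_t\vd_{t-1}$
\STATE $\vm_t:=\beta_{1t}\vm_{t-1}+(1-\beta_{1t})\vd_t$
\STATE $\bm{v}_t:=\beta_2\bm{v}_{t-1}+(1-\beta_2)\tilde{\vg}_t$
\STATE $\hat{\bm{v}}_t:=\max\{\hat{\bm{v}}_{t-1},\bm{v}_t\}$, $\hat V_t:=\diag(\hat{\bm{v}}_t)$
\STATE $\hat{\vd}_t:=(\hat V_t^{1/2}+\epsilon I)^{-1}\vm_t$
\STATE $\vx_{t+1}:=\Pi_{\F,\hat V_t^{1/2}}(\vx_t-\alpha_t\hat{\vd}_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following theorem is proved in Appendix \ref{apx:main}.

\begin{theorem}\label{thm:main}
Apply Algorithm \ref{algo} to Problem \ref{prob} with $\alpha_t:=\alpha/\sqrt t$, where $\alpha>0$, and with $\beta_{1t}\le\beta_1<1$ for all $t\in\mathcal{T}$. Then,
\begin{equation}\label{eq:main}
\begin{split}
R(T)\le{}&\frac{D_\infty^2\sqrt T}{2\alpha}\sum_{i=1}^N\sqrt{\hat v_{T,i}}
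+\frac{(1+\beta_1)D_\infty^2}{2}\sum_{t=1}^T\frac{\beta_{1t}}{\alpha_t}\sum_{i=1}^N\sqrt{\hat v_{t,i}}\\
&+\frac{(\frac12+2\beta_1)\alpha\sqrt{1+\log T}}{\sqrt{1-\beta_2}}\sum_{i=1}^N\sqrt{\sum_{t=1}^T\mathsf{d}_{t,i}^2}\\
&+MD_\infty\sum_{t=1}^T\frac{|\gamma_t|}{t^a}\|\vd_{t-1}\|_1
+\epsilon D_\infty\sum_{t=1}^T\|\hat{\vd}_t\|_1 .
\end{split}
\end{equation}
\end{theorem}

Let us compare this with \cite[Theorem 3.1]{coba}.
That statement also assumes that $\beta_{11}=\beta_1$, that $\mu:=\beta_1/\sqrt{\beta_2}<1$, that $(\gamma_t)_{t\in\mathcal{T}}$ is bounded, and that $G_\infty:=\max_t\sup_{\vx\in\F}\|\nabla f_t(\vx)\|_\infty$ is finite.
It puts $\bar G_\infty:=\max\{2G_\infty,\max_{t<t_0}\|\vd_t\|\}$, where $t_0$ is chosen in its proof so that $M|\gamma_t|/t^a\le1/2$ for $t\ge t_0$. Its conclusion is
\begin{equation}\label{eq:printed}
\begin{split}
R(T)\le{}&\frac{D_\infty^2\sqrt T}{\alpha(1-\beta_1)}\sum_{i=1}^N\sqrt{\hat v_{T,i}}
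+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\frac{\beta_{1t}}{\alpha_t}\sum_{i=1}^N\sqrt{\hat v_{t,i}}\\
&+\frac{\alpha\sqrt{1+\log T}}{(1-\beta_1)^2(1-\mu)\sqrt{1-\beta_2}}\sum_{i=1}^N\sqrt{\sum_{t=1}^T\mathsf{d}_{t,i}^2}
+D_\infty\bar G_\infty\sum_{t=1}^T\frac{|\gamma_t|}{t^a}.
\end{split}
\end{equation}
Each of the first three terms of \eqref{eq:main} is at most its counterpart in \eqref{eq:printed}, because $1+\beta_1\le(1-\beta_1)^{-1}$ and $1+2\beta_1\le(1-\beta_1)^{-2}$.
The remaining terms are compared in the next corollary, which is proved in Appendix \ref{apx:cor}.

\begin{corollary}\label{cor:main}
Under the hypotheses just listed, the following hold.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:printed} is valid after its last term is multiplied by $MN$ and the term $\epsilon D_\infty\sum_t\|\hat{\vd}_t\|_1$ is added. In particular, it is valid as printed if $\epsilon=0$ and $MN\le1$.
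\item[(ii)] Suppose that $\F$ is a box, or that step 9 projects in the metric $\hat V_t^{1/2}+\epsilon I$. Then the added term in (i) can be omitted if every $\sqrt{\hat v_{t,i}}$ is replaced with $\sqrt{\hat v_{t,i}}+\epsilon$.
\item[(iii)] Suppose that $\epsilon=0$, that $M\le1$, that step 6 uses $\tilde{\vd}_t$ in place of $\tilde{\vg}_t$, and that $D_\infty$ and $G_\infty$ are measured in the Euclidean norm. Then \eqref{eq:printed} is valid as printed.
\end{enumerate}
\end{corollary}

Part (iii) is the setting in which the appendix of \cite{coba} computes: it drops $\epsilon$ and $M$, expands $\bm{v}_t$ in terms of the $\vd_j$, and uses $\ell_\infty$ bounds as Euclidean ones.
Theorem \ref{thm:main} needs none of these changes.

If $\beta_{1t}\le\beta_1/t$ and the bounds on the gradients and on $\gamma_t$ are uniform in $T$, then $R(T)=O(\sqrt{T\log T})$ for $\epsilon=0$, and for every $\epsilon$ in case (ii). Thus the average regret tends to $0$ in these cases, as asserted in \cite{coba}.
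Taking $\gamma_t=0$ and $\epsilon=0$ in Theorem \ref{thm:main} gives the AMSGrad bound of \cite[Theorem 4]{reddi}.
For AMSGrad with constant momentum, \cite[Theorem 1]{alacaoglu} is stronger, since it has no analogue of the second term.

\section{Counterexamples to the printed bound}\label{sec:ex}
This section shows that both corrections are needed. It plays no part in the proofs.
Fix any $\alpha>0$, $a>1$, and $\beta_1,\beta_2\in(0,1)$ with $\mu<1$, and let $\beta_{1t}:=\beta_1/t$.
If $D_\infty$ and the coordinates of $\vg_t$ and $\vd_t$ are bounded, then the first three terms of \eqref{eq:printed} sum to $O(N\sqrt{T\log T})$.

\subsection{The stabilizing constant}
Let $\epsilon\in(0,1)$ and $M>0$ be arbitrary. Put
\[
\bm{u}:=(4,-1)^\top,\quad \F:=\{s\bm{u}:0\le s\le1\},\quad \vg:=\epsilon(1,3)^\top,\quad f_t(\vx):=\langle\vg,\vx\rangle,
\]
and start at $\vx_1:=\bm{u}$ with $\gamma_t:=\gamma_t^{\rm PRP}=0$.
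Then $\vd_t=\vg$, $\vm_t=\kappa_t\vg$, and $\hat V_t^{1/2}=\sigma_t\diag(\vg)$ for some $\kappa_t,\sigma_t\in(0,1)$. Hence,
\[
\langle\hat V_t^{1/2}\hat{\vd}_t,\bm{u}\rangle
=\epsilon\kappa_t\sigma_t\left(\frac{4}{\sigma_t+1}-\frac{9}{3\sigma_t+1}\right)
=\frac{\epsilon\kappa_t\sigma_t(3\sigma_t-5)}{(\sigma_t+1)(3\sigma_t+1)}<0 .
\]
Step 9 therefore projects $\bm{u}-\alpha_t\hat{\vd}_t$ back to $\bm{u}$, and $\vx_t=\bm{u}$ for all $t$.
Since $f_t(\bm{u})=\epsilon$ and $\vx^\star=\bm{0}$, we have $R(T)=\epsilon T$.
The right-hand side of \eqref{eq:printed} is $O(\sqrt{T\log T})$, so \eqref{eq:printed} fails for large $T$.

\subsection{The dimension}
Now let $\epsilon=0$ and $M\in(0,1]$.
Define $c_1:=1$ and $c_t:=c_{t-1}/(1-M/(2t^a))$. Since $a>1$, this sequence increases to a finite limit $c$.
With $\bm{1}:=(1,\ldots,1)^\top$, put
\[
\F:=[0,1]^N,\quad D_\infty:=1,\quad f_t(\vx):=c_t\langle\bm{1},\vx\rangle,\quad \vx_1:=\bm{1},\quad \gamma_t:=\gamma_t^{\rm DY}.
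\]
We have $\vd_1=\bm{1}$. Whenever $\vd_{t-1}$ is a nonzero multiple of $\bm{1}$,
\[
\gamma_t\vd_{t-1}=\frac{c_t^2}{c_t-c_{t-1}}\bm{1}=\frac{2t^a}{M}\vg_t .
\]
By induction, $\vd_t=-\vg_t$ for all $t\ge2$.
All coordinates evolve identically, and neither their evolution nor $\gamma_t$ depends on $N$.
Step 5 gives $m_{2,i}\le\frac18-\frac12<0$ and then $m_{t,i}\le-\frac12$ for $t\ge3$.
From that time on, $x_{t,i}$ increases by at least $\alpha/(2c\sqrt t)$ per step until it reaches $1$, where it stays.
As $\vx^\star=\bm{0}$, it follows that $R(T)=N(\sum_{t=1}^Tc_t-O(1))$.

Fix $T$ so large that, for every $N$, the regret exceeds the sum of the first three terms of \eqref{eq:printed} by at least $N$.
The finite sequence $(\gamma_t)_{t\in\mathcal{T}}$ is bounded, and $\bar G_\infty\le2c\sqrt N$ whatever $t_0$ is.
The last term of \eqref{eq:printed} is thus $O(\sqrt N)$, and \eqref{eq:printed} fails for large $N$.
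No factor independent of $N$ in that term can repair it.
By contrast, the fourth term of \eqref{eq:main} equals $2N\sum_{t=2}^Tc_t$, which is asymptotically twice the regret.

\section{Conclusion and Future Work}\label{sec:ccl}
We derived a corrected regret bound for CoBA from a one-step projection inequality and a one-step recursion for the momentum error. Two examples showed that the printed bound fails without the corrections.
Like \eqref{eq:printed}, our bound is informative only when the momentum parameters decay.
It would be of interest to obtain the constant-momentum rate of \cite{alacaoglu} for CoBA by an equally short argument.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{apx:main}
The first lemma measures a projected step along $\vq$ against another direction $\vp$. The classical case is $\vp=\vq$ and $\theta=0$.

\begin{lemma}\label{lem:step}
Let $H$ be symmetric and positive definite, $\vp,\vq\in\mathbb{R}^N$, $\theta\in[0,1]$, and $\vx\in\F$.
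Put $\vz:=\vx-\vx^\star$ and $\vz^+:=\Pi_{\F,H}(\vx-H^{-1}\vq)-\vx^\star$. Then,
\[
\langle\vp,\vz\rangle\le\frac12\|\vz\|_H^2-\frac{1-\theta^2}{2}\|\vz^+\|_H^2+\frac12\|\vp\|_{H^{-1}}^2+(1-\theta)D_\infty\|\vp-\vq\|_1 .
\]
\end{lemma}
\begin{proof}
Let $\bm{w}:=\vz-H^{-1}\vp$. By \eqref{eq:vi},
$\langle H(\vz^+-\bm{w}),\vz^+\rangle\le\langle\vp-\vq,\vz^+\rangle\le D_\infty\|\vp-\vq\|_1$.
Substitute this and $\|\bm{w}\|_H^2=\|\vz\|_H^2-2\langle\vp,\vz\rangle+\|\vp\|_{H^{-1}}^2$ into
\begin{align*}
0&\le\|\bm{w}-(1-\theta)\vz^+\|_H^2\\
&=\|\bm{w}\|_H^2-(1-\theta^2)\|\vz^+\|_H^2+2(1-\theta)\langle H(\vz^+-\bm{w}),\vz^+\rangle .\qedhere
\end{align*}
\end{proof}

From now on, sums over $t$ run from $1$ to $T$.
Put $H_t:=\hat V_t^{1/2}/\alpha_t$ and $H_0:=0$. These matrices are diagonal, and their entries are nondecreasing in $t$.
Let $p_{t,i}$ be whichever of $\mathsf{g}_{t,i}$ and $\mathsf{d}_{t,i}$ is smaller in absolute value (either one in a tie), and let $\vp_0:=\bm{0}$. Then,
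\begin{equation}\label{eq:p}
\|\vg_t-\vp_t\|_1+\|\vp_t-\vd_t\|_1=\|\vg_t-\vd_t\|_1,\qquad p_{t,i}^2\le|\mathsf{g}_{t,i}|\,|\mathsf{d}_{t,i}| .
\end{equation}
Set $\theta_t:=\beta_{1,t+1}$ for $t<T$, $\theta_T:=0$, and
\[
r_t:=\|\vp_t-\vm_t\|_1,\qquad B:=\frac{D_\infty^2}{2}\sum_t\beta_{1t}\tr H_t,\qquad P:=\sum_t\|\vp_t\|_{H_t^{-1}}^2 .
\]
The second lemma sums the errors $r_t$.

\begin{lemma}\label{lem:err}
$D_\infty\sum_t(1-\theta_t)r_t\le B+2\beta_1P+D_\infty\sum_t\|\vp_t-\vd_t\|_1$.
\end{lemma}
\begin{proof}
Step 5 gives $\vp_t-\vm_t=\beta_{1t}(\vp_t-\vm_{t-1})+(1-\beta_{1t})(\vp_t-\vd_t)$, so
\[
r_t-\beta_{1t}r_{t-1}\le\beta_{1t}(\|\vp_t\|_1+\|\vp_{t-1}\|_1)+\|\vp_t-\vd_t\|_1 .
\]
Since $r_0=0$, the left-hand sides sum to $\sum_t(1-\theta_t)r_t$.
Young's inequality in each coordinate gives $D_\infty\|\vp_s\|_1\le\frac14D_\infty^2\tr H_s+\|\vp_s\|_{H_s^{-1}}^2$ for $s\ge1$.
Together with $\vp_0=\bm{0}$ and $\tr H_{t-1}\le\tr H_t$, this yields
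$D_\infty\sum_t\beta_{1t}(\|\vp_t\|_1+\|\vp_{t-1}\|_1)\le B+2\beta_1P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\vz_t:=\vx_t-\vx^\star$. By convexity,
\[
f_t(\vx_t)-f_t(\vx^\star)\le\langle\vg_t,\vz_t\rangle\le\langle\vp_t,\vz_t\rangle+D_\infty\|\vg_t-\vp_t\|_1 .
\]
Steps 8 and 9 say that $\vx_{t+1}=\Pi_{\F,H_t}(\vx_t-H_t^{-1}\vq_t)$ with $\vq_t:=\vm_t-\epsilon\hat{\vd}_t$.
Applying Lemma \ref{lem:step} with $\theta=\theta_t$ and summing, we get
\begin{align*}
R(T)\le{}&\frac12\sum_t\left(\|\vz_t\|_{H_t}^2-\|\vz_{t+1}\|_{H_t}^2\right)+\frac12\sum_t\theta_t^2\|\vz_{t+1}\|_{H_t}^2+\frac P2\\
&+D_\infty\sum_t\left\{(1-\theta_t)r_t+\|\vg_t-\vp_t\|_1+\epsilon\|\hat{\vd}_t\|_1\right\}.
\end{align*}
The first term is at most $\frac12\sum_t\langle\vz_t,(H_t-H_{t-1})\vz_t\rangle\le\frac12D_\infty^2\tr H_T$.
The second is at most $\beta_1B$, because $\|\vz_{t+1}\|_{H_t}^2\le D_\infty^2\tr H_{t+1}$ for $t<T$.
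Lemma \ref{lem:err} and \eqref{eq:p} now give
\begin{align*}
R(T)\le{}&\frac{D_\infty^2}{2}\tr H_T+(1+\beta_1)B+\Bigl(\frac12+2\beta_1\Bigr)P\\
&+D_\infty\sum_t\left\{\|\vg_t-\vd_t\|_1+\epsilon\|\hat{\vd}_t\|_1\right\},
\end{align*}
where $\vg_t-\vd_t=Mt^{-a}\gamma_t\vd_{t-1}$.
Finally, $\hat v_{t,i}\ge(1-\beta_2)\mathsf{g}_{t,i}^2$, \eqref{eq:p}, and the Cauchy--Schwarz inequality imply
\[
P\le\frac{\alpha}{\sqrt{1-\beta_2}}\sum_{i=1}^N\sum_t\frac{|\mathsf{d}_{t,i}|}{\sqrt t}
\le\frac{\alpha\sqrt{1+\log T}}{\sqrt{1-\beta_2}}\sum_{i=1}^N\sqrt{\sum_t\mathsf{d}_{t,i}^2},
\]
and \eqref{eq:main} follows.
\end{proof}

\section{Proof of Corollary \ref{cor:main}}\label{apx:cor}
(i) We repeat the induction of \cite[Lemma A.1]{coba} in the $\ell_\infty$-norm.
For $t<t_0$, we have $\|\vd_t\|_\infty\le\|\vd_t\|\le\bar G_\infty$.
For $t\ge t_0$, we have inductively $\|\vd_t\|_\infty\le G_\infty+\frac12\|\vd_{t-1}\|_\infty\le\bar G_\infty$.
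Insert $\|\vd_{t-1}\|_1\le N\bar G_\infty$ into \eqref{eq:main}.

(ii) The projection onto a box is the same in every diagonal metric, so the first case reduces to the second.
In the second case, Appendix \ref{apx:main} applies with $H_t:=(\hat V_t^{1/2}+\epsilon I)/\alpha_t$ and $\vq_t:=\vm_t$.

(iii) In Appendix \ref{apx:main}, take $\vp_t:=\vd_t$ and replace $\|\cdot\|_1$ with $\|\cdot\|$.
The identity in \eqref{eq:p} becomes trivial.
The bounds of the form $\langle\bm{y},\vz_t\rangle\le D_\infty\|\bm{y}\|$ hold by the Cauchy--Schwarz inequality, and the Young step holds because $\|\vp_s\|\le\|\vp_s\|_1$.
The estimate of $P$ follows from $\hat v_{t,i}\ge(1-\beta_2)\mathsf{d}_{t,i}^2$.
Thus \eqref{eq:main} holds with $\|\vd_{t-1}\|$ in its fourth term.
The induction in (i), now in the Euclidean norm, gives $M\|\vd_{t-1}\|\le\bar G_\infty$. \qed

\end{document}
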